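\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Decentralized Bayesian Model Evidence with Metropolis-Adjusted Surrogates:
Matching Bounds on Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing Bayesian models requires the evidence, that is, the normalizing constant of the
posterior. When the data are divided among agents, it has not been known how many bits they must
exchange to compute it, or whether enough local computation can remove the Monte Carlo cost. We
answer this question for log-concave posteriors on $\R^d$. Relative accuracy $\eps$ is attainable
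with $\tO(d^2/\eps^2)$ bits per link, after a set-up of polynomial size, with no assumption of
smoothness or conditioning. For well-conditioned posteriors the same bound covers the set-up, and
also the posterior mean. If the Hessians vary by at most $\delta$, the leading term becomes
$\delta^4d^2/\eps^2$. We prove that these leading terms are optimal up to logarithmic factors among
all protocols, whatever their local computation and number of rounds. The algorithms run Metropolis
tests on local surrogates of the potential, at the price of one scalar per test.
\end{abstract}

\section{Introduction}

A Bayesian analysis usually ends with an integral. Models are compared through their evidence, and
parameters are reported through their posterior mean. Suppose that the data are held by $m$ agents,
and that agent $i$ knows the potential $U_i$ formed from its own negative log-likelihood and a share
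of the prior. The posterior and the evidence are
\begin{equation}\label{eq:prob}
\pi(x)=\frac{e^{-U(x)}}{Z},\qquad U=\sum_{i=1}^m U_i,\qquad Z=\int_{\R^d}e^{-U(x)}\,dx .
\end{equation}
For well-conditioned convex potentials, the mode of $\pi$ can be located with nearly linearly many
bits in $d$, with logarithmic dependence on the accuracy \cite{TL}. We ask for the corresponding cost
of $Z$ and of $\E_\pi x$.

Divide-and-conquer methods aim to replace communication by local work \cite{Scott}. Buchholz, Ahfock
and Richardson \cite{BAR} apply this approach to the evidence and identify the integral of the product
of the local posteriors as the difficult term. They treat it by conditional conjugacy or by a normal
approximation. Jordan, Lee and Yang \cite{JLY} leave open the design of communication-efficient
Bayesian procedures with guarantees in high dimension. Work on decentralized and federated MCMC, such
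as \cite{GGHZ,LWLS}, bounds the number of rounds needed for a sample.

Upper bounds for \eqref{eq:prob} can be obtained by simulating a centralized algorithm. At a fixed
condition number, the method of \cite{GLL} uses $\tO(d^{4/3}/\eps^2)$ gradients, each consisting of
$d$ numbers. Annealing with random walk Metropolis \cite{ALPW} is the natural route to about
$d^2/\eps^2$ scalar evaluations, times a power of the condition number. For general log-concave
targets, the best leading term we know of is $d^3/\eps^2$ evaluations after rounding \cite{CV,KV}.
Query lower bounds such as that of \cite{GLL} do not apply here, since an agent may examine its own
potential at no cost. Communication lower bounds for statistical estimation \cite{BGMNW} concern the
risk for a population parameter. Local computation can indeed help: for an expectation under two
independent, privately held distributions, it reduces the Monte Carlo cost from $\eps^{-2}$ to
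$\eps^{-1}$ \cite{GMRSW}.

In this paper we show that for log-concave evidence the answer is $d^2/\eps^2$. Local computation
removes the condition number and saves a factor $d$ over the general bound above, but it cannot
improve the exponent of $\eps$. Our starting point is the decentralized Metropolis adjustment of
Kungurtsev, Cobb, Javidi and Jalaian \cite{KCJJ}. They expand the acceptance ratio to second order and
let the network aggregate the scalars $p^T\nabla^2U_i\,p$, where $p$ is the momentum, in order to
approximate a sampler. We take from them the idea of deciding a global move by adding up local
surrogates, and use it for integration.

There are three technical components. First, we put the aggregated Taylor model into the proposal, so
that the test sees only the Taylor remainders. Second, when no Taylor model is accurate, each agent
smooths its potential with a kernel for which the mean of the second order statistic is explicit.
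Finer smoothing makes a sample more expensive, but reduces the variance by the same factor. Third, for
the lower bound, we hide an instance of Gap-Hamming-Distance in the Taylor remainders of two agents.

\subsection{Background and Preliminaries}

The agents are the vertices of a fixed connected undirected graph. They share a random string, and
their local computation is unrestricted. The \emph{cost} of a protocol is the worst-case number of
bits sent over any one link. For $0<\eps\le1$, a protocol \emph{estimates the evidence} if it returns
$\log Z$ within $\eps$, and \emph{estimates the mean} if it returns $\E_\pi x$ within Euclidean
distance $\eps$, in both cases with probability at least $2/3$.

\begin{assumption}\label{as:gen}
The sum $U$ is convex. For a known $\Lambda\ge2$, the $U_i$ are continuous,
$|U_i(x)|\le\Lambda(1+|x|^2)$, and $U(x)\ge|x|/\Lambda-\Lambda$.
\end{assumption}

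The parameter $\Lambda$ only fixes a numerical range. The notation $\tO$ hides powers of
$\log(dm\Lambda/\eps)$, and $c,C$ denote positive universal constants. Some results also use the
following condition.

\begin{assumption}\label{as:osc}
The $U_i$ are $C^2$, $\nabla^2U\succeq I$, and for a known $\delta\le\Lambda$,
\[
\sum_{i=1}^m\sup_{x,y}\|\nabla^2U_i(x)-\nabla^2U_i(y)\|\le\delta .
\]
\end{assumption}

For example, $I/m\preceq\nabla^2U_i\preceq\kappa I/m$ gives $\delta=\kappa-1$. Our only communication
primitive is a \emph{scalar sum}: the agents round their numbers, add them along a spanning tree, and
broadcast the total. For polynomially bounded numbers and inverse polynomial accuracy, this costs
$\tO(1)$ bits.

\section{Metropolis-Adjusted Surrogates}\label{s:alg}

We describe two surrogates and then the Metropolis step that is used with both.

\subsection{Taylor Surrogates}

Under Assumption~\ref{as:osc}, place the origin near the mode. Agent $i$ writes
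\[
U_i(x)=g_i^Tx+\tfrac12x^TH_ix+r_i(x),
\]
where $g_i$ and $H_i$ are a rounded gradient and Hessian. After $O(d^2)$ scalar sums, everyone knows
$Q(x)=g^Tx+\frac12x^THx$, where $g=\sum g_i$ and $H=\sum H_i$. The remainder $r=\sum r_i$ has variance
$O(\delta^2d)$. The same quantity controls the number of Metropolis tests per sample, which accounts
for the product $(\delta^2d)^2/\eps^2$.

\subsection{Smoothed Surrogates}

For a general potential, let $\xi\sim N(0,I)$ and $u\sim\mathrm{Exp}(1)$ be independent, and put
\begin{equation}\label{eq:W}
Y=\sqrt{2u}\,\xi,\qquad W_i(\sigma,x)=\E\,U_i(x+\sigma Y),\qquad W=\sum_iW_i .
\end{equation}
Each agent can evaluate its own $W_i$. As in \cite{KCJJ}, the second order term of a Metropolis test in
a standard Gaussian direction $p$ is $p^T\nabla^2W\,p$. For the kernel \eqref{eq:W} and smooth $U$, its
mean is
\[
\Delta W=(W-U)/\sigma^2 .
\]
In suitable coordinates, $W-U$ is typically $\tO(\sigma d)$ for $\sigma\gtrsim1/d$. A sample at scale
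$\sigma$ then needs $\tO(d/\sigma)$ tests, while passing from $\sigma$ to $2\sigma$ contributes
variance $\tO(\sigma d)$. The product is $\tO(d^2)$ at every scale. Smoothing may enlarge the
covariance, so we add a public quadratic penalty that keeps it bounded. Local smoothing has been used
in decentralized optimization \cite{Scaman}, and balancing cost against variance is the principle of
multilevel Monte Carlo \cite{Giles}.

\subsection{The Algorithm}

Let the target be proportional to $e^{-Q-r}$, where $Q$ is a public convex quadratic, possibly zero,
and $r=\sum r_i$. All draws use the shared random string, so positions are never transmitted.

\medskip\noindent\textbf{Algorithm 1} (one step from $x$, with step size $h$).
\begin{enumerate}
\item Draw $y\sim N(x,hI)$, and let $q_y(z)\propto\exp(-Q(z)-|z-y|^2/2h)$.
\item Draw $z_0,\dots,z_L$ independently from $q_y$. Obtain each $r(z_j)$ by a scalar sum.
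\item Set $z=z_0$. For $j=1,\dots,L$, replace $z$ by $z_j$ with probability
$\min\{1,e^{r(z)-r(z_j)}\}$. Return $z$.
\end{enumerate}
Here $L=\tO(1)$. This is the proximal sampler of \cite{LST} with an independence Metropolis inner loop,
a combination also used in \cite{LC}. We run it on a sequence of targets joining $\pi$ to a Gaussian,
and estimate the ratios of their normalizing constants by path sampling \cite{GM} or by acceptance
ratios \cite{Bennett}.

\section{Complexity Analysis}

We state the upper bounds first and then the lower bound. All proofs are in the appendix. The smoothed
surrogates give a bound for arbitrary log-concave posteriors.

\begin{theorem}\label{th:gen}
Under Assumption~\ref{as:gen}, the evidence can be estimated at cost $\tO(d^2/\eps^2+d^C)$.
\end{theorem}

The Taylor surrogates need less set-up, benefit from nearly Gaussian targets, and also give the mean.

\begin{theorem}\label{th:taylor}
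Under Assumptions~\ref{as:gen} and~\ref{as:osc}, the evidence and the mean can be estimated at cost
$\tO(\delta^4d^2/\eps^2+d^2)$.
\end{theorem}

Finally, the leading terms cannot be improved.

\begin{theorem}\label{th:lower}
Let $d\ge C$, $\Lambda\ge Cd$, $0<\delta\le1$ and $\exp(-d^{1/14})\le\eps\le\delta^2$. Any two-agent
protocol that estimates the evidence, or that estimates the mean, for all inputs satisfying
Assumptions~\ref{as:gen} and~\ref{as:osc} has cost at least
\[
c\,\frac{\delta^4d^2}{\eps^2}\left(1+\frac{\log(1/\eps)}{\log d}\right)^{-12}.
\]
This holds even if $\frac34I\preceq\nabla^2U_i\preceq\frac54I$ for both agents.
\end{theorem}

In a larger network, the bound applies to the total traffic across every cut: place the two potentials
on opposite sides and set the others to zero. On a tree it applies to each link.

Taken together, in the range of Theorem~\ref{th:lower}, these results determine the two-agent
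complexity up to logarithms. It is $\delta^4d^2/\eps^2$ for both the evidence and the mean under
Assumption~\ref{as:osc}. It is $d^2/\eps^2$ for the evidence of a general log-concave posterior once
$\eps\le d^{-C}$. In particular, at constant accuracy and condition number the mean requires
$\Omega(d^2)$ bits, although the mode requires only $\tO(d)$.

\section{Examples}

\subsection{Regression}

With a standard normal prior, linear regression has $\delta=0$. Logistic regression with local design
matrices $X_i$ has $\delta\le\frac14\sum_i\|X_i\|^2$, which grows with the data set.
Theorem~\ref{th:gen} depends only logarithmically on the number and size of the observations, however
they are divided. It also covers hinge and quantile losses and Laplace priors.

\subsection{Intersections of Convex Bodies}

Suppose that agent $i$ holds a convex body $K_i$, and that $K=\bigcap K_i$ contains a ball of radius
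$\rho$ and lies within distance $R$ of the origin. Take
$U_i(x)=\frac{2d}{\rho\eps}\operatorname{dist}(x,K_i)$. A point within distance $s$ of every $K_i$ lies
in the dilate of $K$ by $1+s/\rho$ about the center of the ball. Hence
\[
1\le\frac{Z}{\operatorname{vol}K}\le\int_0^\infty e^{-u}\Big(1+\frac{\eps u}{2d}\Big)^d du
\le\frac1{1-\eps/2}.
\]
Theorem~\ref{th:gen} therefore estimates $\operatorname{vol}K$ at cost $\tO(d^2/\eps^2+d^C)$, with
logarithmic dependence on $\rho$ and $R$.

\section{Perspectives and Conclusion}

Metropolis tests on local surrogates attain the optimal leading communication cost for log-concave
evidence. We have not optimized the term $d^C$, so for ill-conditioned targets our bounds match only
when $\eps$ is polynomially small. For the mean they match only when $\delta$ is bounded. We also make
no claim of efficiency in rounds or in local computation, which includes evaluating the integrals
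\eqref{eq:W}.

\appendix
\section{Proofs of Theoretical Results}

We use the Brascamp--Lieb variance inequality, Borell's lemma, Gaussian concentration, and the following
results. Write $C_P$ for the Poincar\'e constant. An \emph{exact step} replaces lines 2 and 3 of
Algorithm 1 by a draw from $\nu_y\propto e^{-r}q_y$.

\begin{itemize}
\item[(F1)] The exact step is reversible for the target. It contracts $\chi^2$-divergence by
$(1+h/C_P)^{-2}$. For a $1$-strongly log-concave target, it contracts relative entropy by
$(1+h)^{-2}$ \cite{CCSW}.
\item[(F2)] A log-concave law has $C_P\le C\log(2d)\|\Cov\|$ \cite{K23}.
\item[(F3)] If $X$ is isotropic and log-concave, and $\|\cdot\|_K$ is the gauge of a convex body with
$0$ in its interior, then $\E\|\xi\|_K\le C\log^C(2d)\,\E\|X\|_K$ \cite{BK}.
\item[(F4)] An isotropic log-concave density satisfies $f(x)\le f(0)e^{Cd-c|x|}$ \cite{K07}.
\item[(F5)] Under Assumption~\ref{as:gen}, one can sample within total variation $\tau$, or estimate
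$Z$ within a factor $1.1$ with failure probability $\tau$, from values of $U$. The number of values and
their precision in bits are polynomial in $d$ and $\log(m\Lambda/\tau)$ \cite{AK,LV}.
\item[(F6)] There is $\eps_0>0$ with the following property. Two parties holding independent uniform
$a,b\in\{\pm N^{-1/2}\}^N$ need $\Omega(N)$ bits to output the sign of $a^Tb$ with error probability at
most $\eps_0$, where errors count only if $|a^Tb|\ge2/\sqrt N$ \cite[Theorem 2.7]{CR}.
\end{itemize}

For a density proportional to $e^{-V}$ with $V$ convex and finite, integration by parts gives
$\E\,(x-x_0)^T\nabla V=d$ for every $x_0$. In particular, $\E V\le\min V+d$.

In the upper bounds, $\tau$ is a sufficiently small inverse polynomial in $dm\Lambda/\eps$, and
$L=\lceil C\log(1/\tau)\rceil$ with $C$ large. Scalar sums have error at most $\tau$. Errors of order
$L\tau$ per step are then negligible over the whole run. The points visited have polynomially bounded
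norm except with negligible probability, and a protocol stops if it exceeds its budget.

\subsection{Coupling the Metropolis Step to the Exact Step}

Call $y$ \emph{good} if there is an interval $\mathcal I$ of length $4$ with
$q_y(r\notin\mathcal I)\le\tau$ and $\nu_y(r\notin\mathcal I)\le\tau$.

\begin{lemma}\label{l:step}
Given a good $y$, the output of Algorithm 1 is within $O(L\tau)$ of $\nu_y$ in total variation.
\end{lemma}
\begin{proof}
Let $S=\{r\in\mathcal I\}$. Conditioning all proposals to lie in $S$ changes their joint law by at most
$(L+1)\tau$. With common uniform variables, rounding changes each decision with probability at most
$2\tau$. What remains is an independence sampler with proposal $q_y(\cdot\mid S)$ and target
$\nu_y(\cdot\mid S)$. The density ratio is at most $e^4$, so its kernel dominates $e^{-4}$ times its
target. After $L$ steps the error is at most $(1-e^{-4})^L\le\tau$. Finally, $\nu_y(\cdot\mid S)$ is
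within $\tau$ of $\nu_y$.
\end{proof}

Thus, if each $y$ along the exact chain is good except with probability $O(\tau)$, the two chains can be
coupled for $n$ steps with failure probability $O(nL\tau)$. We verify this condition below and otherwise
work with the exact chain.

\subsection{General Log-Concave Posteriors}

Each agent first convolves $U_i$ with $N(0,\tau^2I)$. Convexity and the growth bound give
$|\nabla U(x)|\le Cm\Lambda(1+|x|)$. The convolution therefore increases $U$ by at most
$\tau\,\mathrm{poly}(dm\Lambda)(1+|x|)$. Also, $\E_\pi|x|$ is polynomially bounded, because
$\E_\pi U\le U(0)+d$. By Jensen's inequality, the change in $\log Z$ is negligible. We may thus assume
that $U$ is smooth, with derivatives of polynomial growth. Put $U_*=\min U$ and $D=21d$.

\begin{lemma}\label{l:coord}
At cost $\tO(d^C)$ and with probability $0.99$, the agents can find affine coordinates in which, for a
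known $1\le\lambda=\tO(1)$,
\[
\E U(Y)\le U_*+D,\qquad \sup_{|x|\le1}U(x)\le U_*+D,\qquad \E_\pi xx^T\preceq3\lambda^2I,
\]
and $|x|\le C\lambda(d+U(x)-U_*)$ for all $x$.
\end{lemma}
\begin{proof}
Estimate the mean and covariance using (F5). Choose coordinates in which the true mean $\bar x$ has norm
at most $1$ and the covariance lies between $\lambda^2I/2$ and $2\lambda^2I$. The Jacobian is public. The
third claim is immediate, and the last follows from (F4).

Let $K=\{U\le U_*+20d\}-\bar x$. Since $U(\bar x)\le\E_\pi U\le U_*+d$, convexity along rays gives
\[
\|x-\bar x\|_K\le1+\frac{U(x)-U_*}{19d},\qquad\text{so}\qquad \E_\pi\|x-\bar x\|_K\le2 .
\]
By (F3), $\E\|\xi\|_K\le C\log^C(2d)/\lambda$. A gauge is a supremum of functions $(a^Tx)_+$, so its
Lipschitz constant is at most $\sqrt{2\pi}\,\E\|\xi\|_K$. Take $\lambda=CL\log^C(2d)$ with $C$ large. Then
the gauge is at most $1/4$ on the unit ball, and concentration gives $\|Y\|_K\le1/2$ except with
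probability $2e^{-L}$. Thus $U\le U_*+20d$ on the unit ball, and at $Y$ outside that event. By
Cauchy--Schwarz and the growth bound, the event contributes at most $1$ to $\E(U(Y)-U_*)$.
\end{proof}

Define $W$ by \eqref{eq:W} in these coordinates. It is jointly convex in $(\sigma,x)$, and
$B:=W-U\ge0$. For $\sigma\le1/2$, convexity and Lemma~\ref{l:coord} give
\begin{equation}\label{eq:dil}
W(\sigma,(1-\sigma)x)\le U(x)+\sigma D,\qquad
W(\sigma,x)\le U_*+D\quad\text{if }|x|\le\tfrac12 .
\end{equation}
For $A\succeq0$, let $\mu_{\sigma,A}$ have potential $V=W(\sigma,x)+\frac12x^TAx$ and normalizing constant
$Z(\sigma,A)$.

\begin{lemma}\label{l:family}
Let $1/D\le\sigma\le1/2$. The following hold under $\mu_{\sigma,A}$.
\begin{itemize}
\item[(a)] $\E e^{B}=Z(0,A)/Z(\sigma,A)\le e^{3\sigma D}$.
\item[(b)] $\E\,x^TAx\le2D$ and $\E|x|^4=\tO(d^4)$.
\item[(c)] If $A\succ0$, then $\Var(\partial_\sigma W)=\tO(D/\sigma)$.
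\item[(d)] Take $Q=0$ and $r=V$. For an explicit $h$ with $1/h=\tO(D/\sigma+\tr A)$, the point $y$ of a
stationary step is good except with probability $\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Substitute $(1-\sigma)x$ for $x$ in $Z(\sigma,A)$. By \eqref{eq:dil},
$Z(\sigma,A)\ge(1-\sigma)^de^{-\sigma D}Z(0,A)$.

(b) We have $d=\E\,x^T\nabla W+\E\,x^TAx$ and
\[
x^T\nabla W\ge W(\sigma,x)-W(\sigma,0)\ge U(x)-U_*-D .
\]
Hence $\E\,x^TAx+\E(U-U_*)\le2D$. Lemma~\ref{l:coord} now gives $\E|x|=\tO(d)$, and Borell's lemma gives
the fourth moment.

(c) The Brascamp--Lieb inequality and the Schur complement of the joint Hessian give
\[
\Var(\partial_\sigma W)\le\E\,(\nabla\partial_\sigma W)^T(\nabla^2V)^{-1}\nabla\partial_\sigma W
\le\E\,\partial_\sigma^2W .
\]
Let $J(a,x)=\E U(x+\sqrt{2a}\,\xi)-U(x)\ge0$, so that
\begin{equation}\label{eq:B}
B=\int_0^\infty J(a,x)\,\sigma^{-2}e^{-a/\sigma^2}\,da .
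\end{equation}
Differentiating the kernel twice yields
\[
\sigma^2\partial_\sigma^2W=\E_u\big[(4u^2-14u+6)J(\sigma^2u,x)\big].
\]
The part with $u\le L$ is at most $(4L^2+6)B$. The rest is at most
$e^{-L/2}\mathrm{poly}(dm\Lambda)(1+|x|^2)$, whose expectation is at most $1$ by (b). Finally,
$\E B\le3\sigma D$ by (a), and $\sigma D\ge1$.

(d) Let $a=c/(L(D/\sigma+\tr A))\le\sigma^2$ and $z\sim N(0,2aI)$. Shifting the variable in \eqref{eq:B}
gives $\E_zW(\sigma,x+z)-U(x)\le e^{a/\sigma^2}B$. By (a), $B\le4L\sigma D$ outside a set of mass
$e^{-L}$. For $x$ outside that set and $c$ small,
\[
\E_zV(x+z)-V(x)\le2aB/\sigma^2+a\tr A\le1 .
\]
The nonnegative quantity $V(x+z)+V(x-z)-2V(x)$ is then at most $16$ with probability at least $7/8$.

For fixed $z$ we have $\E_xe^{V(x)-V(x+z)}=1$. Hence, outside a further set of $x$ of mass $16e^{-L}$, the
event $V(x+z)<V(x)-L$ has probability at most $1/16$ over $z$. For all remaining $x$, the symmetric convex
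set
\[
S_x=\{z:\ V(x+z)\le V(x)+L+16,\ \ V(x-z)\le V(x)+L+16\}
\]
has probability at least $3/4$. Borell's lemma gives $z/L\in S_x$ except with probability $e^{-cL}$. In
that case, convexity implies $|V(x+z')-V(x)|\le1$ for $z'=z/(L(L+16))$. Take $h=a/(L(L+16))^2$, so that
$z'\sim N(0,2hI)$.

Given $y$, the current point $x\sim\nu_y$ and a proposal $z_0\sim q_y$ are independent. Unconditionally,
$(x,z_0)$ has the law of $(x,x+z')$. Thus $\vartheta_y=\Pr(|V(z_0)-V(x)|>1\mid y)$ has mean at most
$Ce^{-cL}\le\tau^2/2$, and $\vartheta_y\le\tau/2$ except with probability $\tau$. For such $y$, choose
$x_0$ with $q_y(|V-V(x_0)|>1)\le\vartheta_y$. By independence,
\[
(1-\vartheta_y)\,\nu_y(|V-V(x_0)|>2)\le\vartheta_y .
\]
Hence $y$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
\emph{A path with bounded covariance.} Put $\sigma_*=1/D$, $T=CD^3$ and $\ell=6e^3\lambda^2$. First let
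$\sigma$ increase from $\sigma_*$ to $1/2$ with $t=0$. Then let $t$ increase from $0$ to $T$ with
$\sigma=1/2$. At each point, choose $A\succ0$ to maximize
\[
\Psi(A)=-\log Z(\sigma,tI+A)-\frac\ell2\tr A+\frac1{8d}\log\det A .
\]
The first term is concave and, by \eqref{eq:dil}, grows at most logarithmically. So the maximizer exists
and is unique. It is $C^1$ in each phase by the implicit function theorem. Under $\mu_{\sigma,tI+A}$, the
optimality condition is
\begin{equation}\label{eq:opt}
M:=\E\,xx^T=\ell I-\frac1{4d}A^{-1}\preceq\ell I .
\end{equation}
By Lemma~\ref{l:family}(b), $\ell\tr A=\tr(AM)+1/4\le3D$. Hence $A$ belongs to
\[
\mathcal A=\{A:\ A\succeq I/(4d\ell),\ \tr A\le3D\}.
\]
By (F2) and $t$-strong convexity, $C_P=\tO(1/(1+t))$. By \eqref{eq:opt} and Lemma~\ref{l:family}(b),
$\E|x|^2=\tO(D/(1+t))$.

\emph{Its speed.} The derivative of the potential along the path is $f_0+f_1$. Here
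$f_1=\frac12x^T\dot Ax$, while $f_0$ is $\partial_\sigma W$ in the first phase and $|x|^2/2$ in the second.
Differentiating \eqref{eq:opt} and pairing with $\dot A/2$ gives
\[
-\Cov(f_1,f_0+f_1)=\frac1{8d}\tr(\dot AA^{-1}\dot AA^{-1})\ge0 .
\]
Thus $\Var(f_0+f_1)\le\Cov(f_0,f_0+f_1)$, and so $\Var(f_0+f_1)\le\Var f_0$. The speed in total variation
is at most $\sqrt{\Var f_0}$. This is $\tO(\sqrt{D/\sigma})$ in the first phase, by
Lemma~\ref{l:family}(c), and $\tO(\sqrt D/(1+t))$ in the second, by the Poincar\'e inequality.

Take grids that are uniform in $\sqrt\sigma$ and in $\log(1+t)$, with spacing $1/\tO(\sqrt D)$.
Consecutive laws are then within $1/8$ in total variation.

\emph{Its endpoints.} Lemma~\ref{l:family}(a) gives $\mu_{\sigma_*,0}\le e^3\pi$, so this law has second
moment $M_0\preceq\ell I/2$. At the start of the path, concavity of $s\mapsto-\log Z(\sigma_*,sA)$ gives
\[
\ell\tr A-\tfrac14=\tr(AM)\le\tr(AM_0)\le\tfrac\ell2\tr A .
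\]
Hence $\frac12\tr(AM_0)\le1/8$. By Jensen's inequality, $\mu_{\sigma_*,A}\le e^{1/8}\mu_{\sigma_*,0}$, so
these two laws are within $1/8$.

The last law of the path and $N(0,I/T)$ both put mass at least $0.99$ on $|x|^2\le200D/T$. By
\eqref{eq:dil}, $W$ is $4D$-Lipschitz on $|x|\le1/4$. For $T=CD^3$ with $C$ large, the log density ratio
therefore oscillates by at most $0.01$ on the former ball. These two laws are also within $1/8$.

\emph{Set-up.} On $\mathcal A$, the function $\Psi$ is $c/d^3$-strongly concave in Frobenius norm. One
sample gives the stochastic gradient $\frac12(xx^T-\ell I+A^{-1}/4d)$, whose second moment is $\tO(d^4)$.
Run projected stochastic gradient ascent with samples from (F5). Its mean squared error after $n$ steps is
$\tO(d^C)/n$. Along a segment in $\mathcal A$, Lemma~\ref{l:family}(b) bounds the total variation distance
by $\tO(d^2)$ times the length of the segment.

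At total cost $\tO(d^C)$ and with probability $0.99$, we thus obtain at every grid point a matrix
$\hat A\in\mathcal A$ whose law is within $1/8$ of the intended one. For every unit vector $e$, this law
gives mass at most $1/16+1/8$ to $|e^Tx|>4\sqrt\ell$. By Borell's lemma its second moment is at most
$C\ell I$, so the bound on $C_P$ still holds.

List these laws in order, with $\mu_{\sigma_*,0}$ first and $N(0,I/T)$ last, as $\mu_j=e^{-V_j}/Z_j$.
Consecutive laws are within $1/2$. By (F5), also compute $c_j$ within a factor $2$ of $Z_{j+1}/Z_j$, and an
independent initial sample from each $\mu_j$, accurate to $\tau$.

\emph{Estimation.} We have $Z_{j+1}/Z_j=c_ja_j/a_j'$, where
\[
a_j=\E_{\mu_j}\min\{1,c_j^{-1}e^{V_j-V_{j+1}}\},\qquad
a_j'=\E_{\mu_{j+1}}\min\{1,c_je^{V_{j+1}-V_j}\}.
\]
Both are at least $\frac12\int\min(\mu_j,\mu_{j+1})\ge\frac14$. The last $Z_j$ is known. The first is
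related to $Z$ by
\[
\E_{\mu_{\sigma_*,0}}\exp\Big(W(\sigma_*,x)-U\big(\tfrac{x}{1-\sigma_*}\big)-1\Big)
=\frac{(1-\sigma_*)^dZ}{e\,Z(\sigma_*,0)}\ge e^{-3},
\]
whose integrand is at most $1$ by \eqref{eq:dil}. Up to known terms, $\log Z$ is therefore a signed sum of
logarithms of expectations, at most two for each $j$. Each integrand lies in $[0,1]$, has mean at least
$e^{-3}$, and is evaluated by a scalar sum.

By (F1) and Lemma~\ref{l:family}(d), the chain for $\mu_j$ has relaxation time at most a known $R_j$. We may
take $R_j=\tO(D/\sigma_j)$ in the first phase and $R_j=\tO(D)$ in the second. The Gaussian is sampled
directly, with $R_j=1$. The choice of grids gives
\[
\Gamma:=\sum_j\sqrt{R_j}=\tO(D),
\]
since the first phase contributes a harmonic sum and the second has $\tO(\sqrt D)$ points.

Put $n_j=C_1\Gamma/(\eps^2\sqrt{R_j})$, and run independent stationary chains for $\lceil n_jR_j\rceil$
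steps. Each empirical mean $\hat a$ of an expectation $a$ is unbiased and has variance $O(1/n_j)$. Since
\[
\big|\log\max(\hat a,e^{-4})-\log a-(\hat a-a)/a\big|\le C(\hat a-a)^2,
\]
its clipped logarithm has bias and variance $O(1/n_j)$. Now $\sum_j1/n_j=\eps^2/C_1$. For $C_1$ large,
Chebyshev's inequality gives error at most $\eps/2$ with probability $0.9$. The number of steps is
$O(\Gamma^2/\eps^2)=\tO(d^2/\eps^2)$, and each costs $\tO(1)$ bits.
\end{proof}

\subsection{Posteriors with a Taylor Surrogate}

\begin{proof}[Proof of Theorem~\ref{th:taylor}]
We may assume $\delta\ge\sqrt\eps$, since this does not change the claimed order. Put $\gamma=\delta^2d$.

\emph{Set-up.} Round the Hessians so that $0\preceq H_i-\nabla^2U_i(0)\preceq\delta I/m$, and add them
exactly. Then $H\succeq I$ and $\|\nabla^2U-H\|\le2\delta$, so
\[
H/(1+2\delta)\preceq\nabla^2U\preceq(1+2\delta)H .
\]
Gradient descent preconditioned by $H$ finds a point with $|\nabla U|\le1/2$ in $\tO((1+\delta)^2)$ vector
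sums. Move the origin there. Round the local gradients with total error at most $\min(\delta,1/2)$ to
obtain the $g_i$. Then
\[
|g|\le1,\qquad|\nabla r(x)|\le2\delta(1+|x|).
\]
For $s\in[0,1]$, the law $\pi_s=e^{-Q-sr}/Z_s$ is $1$-strongly log-concave, with its mode in the unit ball.
Therefore
\begin{equation}\label{eq:var}
\Var_{\pi_s}r\le\E_{\pi_s}|\nabla r|^2\le36\gamma .
\end{equation}

\emph{A sample from $\pi_s$ costs $\tO(1+\gamma)$ bits.} The assumptions bound all Hessians by a polynomial
in $m\Lambda$. Start uniformly on a centered ball of sufficiently small inverse polynomial radius. This law
is at most $e^{\tO(d)}\pi_s$, and exact steps preserve that bound. For some $R=\tO(\sqrt d)$, every iterate
thus has norm at most $R$ except with probability $\tau^2$.

The Gaussian $q_y$ has covariance at most $hI$ and mean of norm at most $|y|+1$. For $h\le1$ and $R$ large
enough, Markov's inequality shows that, except with probability $O(\tau)$ over $y$, both $q_y$ and $\nu_y$
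give mass at most $\tau/2$ to $|x|>4R$.

Let $\tilde r$ be $r$ composed with the projection onto $|x|\le4R$. It is Lipschitz with constant
$G=2\delta(1+4R)$. Take $h=\min\{1,1/(LG^2)\}$ and $c_y=\E_{q_y}\tilde r$. Gaussian concentration gives
\[
q_y(|\tilde r-c_y|>1)\le2e^{-L/2},\qquad\E_{q_y}e^{-2(\tilde r-c_y)}\le e^2 ,
\]
and consequently $\E_{q_y}e^{-(r-c_y)}\ge1/(2e)$. By Cauchy--Schwarz,
\[
\nu_y(|x|\le4R,\ |r-c_y|>1)\le Ce^{-L/4}\le\tau/2 .
\]
So $y$ is good. By (F1), $\tO(1/h)=\tO(1+\gamma)$ steps suffice.

\emph{The case $\gamma\ge c_0$,} where $c_0$ is a small constant. We use the identities
\[
\log Z=\log Z_0-\int_0^1\E_{\pi_s}r\,ds,\qquad\E_\pi x=-H^{-1}(g+\E_\pi\nabla r).
\]
Let $n=\lceil C\gamma/\eps^2\rceil$. Estimate the integral from one independent sample of each $\pi_{j/n}$,
$1\le j\le n$. The integrand has derivative $-\Var_{\pi_s}r$, so by \eqref{eq:var} both the bias and the
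variance are at most $36\gamma/n$.

For the mean, each agent averages $\nabla r_i$ over $n$ samples from $\pi$, and one vector sum follows. The
mean squared error is at most $36\gamma/n$. Both sets of samples cost $\tO(\gamma^2/\eps^2)$ bits.

\emph{The case $\gamma<c_0$.} Write $\E_0$ for expectation under the public Gaussian $\pi_0$. The agents
compute $\E_0r_i$ and $\E_0\nabla r_i$ locally and add them. With $\bar r=r-\E_0r$ and $w=e^{-\bar r}$,
\begin{gather*}
Z=Z_0e^{-\E_0r}\,\E_0w,\qquad\E_0w=1+\E_0[w-1+\bar r],\\
\E_\pi\nabla r=\frac{\E_0\nabla r+\E_0[(w-1)\nabla r]}{\E_0w}.
\end{gather*}
Only the two bracketed terms remain to be estimated. Write $x=-H^{-1}g+H^{-1/2}\xi$. The Maurey--Pisier
inequality $\E e^{f-\E f}\le\E e^{\pi^2|\nabla f|^2/8}$, for functions of $\xi$, gives
\[
\E_0e^{\pm\bar r/(8\sqrt\gamma)}\le\E e^{(4+|\xi|^2)/(6d)}\le C .
\]
For $c_0$ small, it follows that $\E_0(w-1+\bar r)^2$ and $\E_0(w-1)^4$ are $O(\gamma^2)$. So is
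$\E_0|\nabla r|^4$. Both bracketed terms thus have second moment $O(\gamma^2)$.

Average them over $\lceil C\gamma^2/\eps^2\rceil$ public draws from $\pi_0$. Each draw needs one scalar sum,
and the vector terms are accumulated locally and added once. Since $w-1+\bar r\ge0$, both $\E_0w$ and its
estimate are at least $1$. Also $|\E_\pi\nabla r|\le6\sqrt\gamma\le1$. Taking the logarithm and the quotient
therefore increases the errors by at most a constant factor.
\end{proof}

\subsection{The Lower Bound}

We use a spherical $p$-spin field, whose partition function concentrates very strongly at high temperature;
see \cite{BKL} for this phenomenon on the hypercube. The estimate we need is proved below.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $x=(t,z)\in\R^k\times\R^k$, where $k=\lfloor d/2\rfloor$. If $d$ is odd, the last coordinate enters only
through $|x|^2$. Let $p$ be the least even integer that is at least $12+8\log(1/\eps)/\log d$, and set
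\[
\alpha=\frac{c_1\delta}{p^3},\qquad\beta=\alpha\sqrt k,\qquad
N=\Big\lfloor\frac{\beta^4}{C_2\eps^2}\Big\rfloor,
\]
with $c_1$ small and $C_2$ large. Since $p\le Cd^{1/14}$ and $\eps\le\delta^2$, we have $N\ge d$ for large $d$.
It suffices to prove a bound of $\Omega(N)$. All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform in
$\delta$ and $\eps$.

\emph{The field.} Let $T_1,\dots,T_N$ be public tensors of order $p$ on $\R^k$, with independent standard
Gaussian entries. Fix a smooth $\chi:\R\to[0,1]$ that vanishes below $1/4$ and equals $1$ above $1/2$. For
$v\in\R^N$ and $\hat z=z/|z|$, put
\[
G_v(z)=\chi(|z|/\sqrt k)\sum_{l=1}^Nv_lT_l[\hat z,\dots,\hat z].
\]
Fix a subspace $E\subset\R^N$ of dimension at most $k+2$. With $v$ restricted to $E$, the form
$\sum_lv_lT_l[u_1,\dots,u_p]$ is again a standard Gaussian tensor. Its norm is at most twice its maximum over
nets of mesh $1/(2p+2)$ in the $p+1$ unit spheres. The product of the nets has at most $(Cp)^{(k+2)(p+1)}$
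points. A union bound shows that the norm is at most $Cp\sqrt k$ with probability $1-e^{-k}$. On that event,
the chain rule gives, for all $v\in E$ and all $z$,
\begin{equation}\label{eq:G}
|G_v|\le Cp\sqrt k\,|v|,\qquad|\nabla G_v|\le Cp^2|v|,\qquad\|\nabla^2G_v\|\le Cp^3|v|/\sqrt k .
\end{equation}

\emph{The potentials.} Using a radial cutoff, choose $\phi:\R^k\to\R^k$ with $\phi(t)=t$ for $|t|\le2\sqrt k$,
and
\[
|\phi(t)|\le\min(|t|,3\sqrt k),\qquad\|\nabla\phi\|\le C,\qquad\|\nabla^2\phi\|\le C/\sqrt k .
\]
Agent 1 holds $a_0\in\R^N$ with $|a_0|\le1$ and $A\in\R^{N\times k}$ with $\|A\|\le C$. Agent 2 holds a unit
vector $b$. With $v(t)=\beta a_0+\alpha A\phi(t)$ and $w=\beta b$, define
\[
U_1=\tfrac12|x|^2+G_{v(t)}(z)+\tfrac12|v(t)|^2,\qquad U_2=\tfrac12|x|^2+G_w(z)+\tfrac12|w|^2 .
\]
We have $|v|\le C\beta$, $\|\nabla v\|\le C\alpha$ and $\|\nabla^2v\|\le C\alpha/\sqrt k$. Apply \eqref{eq:G}
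to the span of $a_0$, $b$ and the columns of $A$. This gives
\[
\|\nabla^2U_i-I\|\le Cp^3\alpha\le\delta/4,\qquad\big|U_i-\tfrac12|x|^2\big|\le Cd .
\]
Hence both assumptions hold with probability $1-o(1)$.

\emph{Concentration.} Averaging over the tensors, and abbreviating $\chi=\chi(|z|/\sqrt k)$,
\begin{equation}\label{eq:ann}
\bar f(x):=\E e^{-U(x)}=\exp\Big(-|x|^2+v(t)^Tw-\tfrac12(1-\chi^2)|v(t)+w|^2\Big).
\end{equation}
Let $\bar\pi\propto\bar f$ and $\varrho=e^{-U}/\bar f$, so that $\E\varrho(x)=1$. For $c_1$ small,
$|v(t)+w|^2\le k/8$, and hence
\[
|\Cov(\varrho(x),\varrho(x'))|\le e^{kS^p/8}-1\le\tfrac k8S^pe^{kS^2/8},\qquad S=\hat z^T\hat z' .
\]
Under $\bar\pi$, the direction $\hat z$ is uniform and independent of $t$. The even moments of $\sqrt k\,S$ are
at most those of a standard Gaussian. Thus $\E S^{2p}\le(2p/k)^p$ and $\E e^{kS^2/4}\le\sqrt2$. By
Cauchy--Schwarz, the right side above has mean at most
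\[
k(2p/k)^{p/2}\le d^{1-p/4}\le\eps^2/d^2 .
\]
For every scalar or vector function $\psi(t)$, we conclude that
\begin{equation}\label{eq:conc}
\E\Big|\int\psi\,(\varrho-1)\,d\bar\pi\Big|^2\le\frac{\eps^2}{d^2}\Big(\int|\psi|\,d\bar\pi\Big)^2 .
\end{equation}

Given a protocol, repeat it a constant number of times and select an output within $2\eps$ of a majority of
the outputs. This gives error at most $3\eps$ with probability $1-\eps_0/4$. On inadmissible inputs, stop the
protocol at its cost bound. Let $a,b$ be the inputs in (F6).

\emph{The evidence.} Take $a_0=a$ and $A=0$. Under $N(0,I/2)$, the event $|z|<\sqrt k/2$ has probability at most
$e^{-ck}=o(\eps)$. By \eqref{eq:ann}, and \eqref{eq:conc} with $\psi=1$, with probability $1-o(1)$,
\[
\log Z=\log\int e^{-|x|^2}dx+\beta^2a^Tb+o(\eps).
\]
If $|a^Tb|\ge2/\sqrt N$, the middle term has absolute value at least $2\sqrt{C_2}\,\eps>4\eps$. The estimate
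then reveals its sign, and (F6) gives the bound $\Omega(N)$.

\emph{The mean.} Take $a_0=0$. Place $a$ in a uniformly random column $j_*$ of $A$, and fill the other columns
with independent uniform vectors from $\{\pm N^{-1/2}\}^N$. Then $j_*$ is independent of $(A,b)$. Since
$N\ge k$, the standard norm bound for sign matrices gives $\|A\|\le C$ with probability $1-o(1)$.

Put $\theta=\alpha\beta A^Tb$. Then $\E|\theta|^2=\beta^4/N=O(\eps^2)$, so $|\theta|\le k^{1/4}$ with
probability $1-o(1)$. On $\{|t|\le2\sqrt k,\ |z|\ge\sqrt k/2\}$, we have $\bar f=\exp(-|x|^2+\theta^Tt)$. Off
this set, both functions are at most $\exp(-|x|^2+k^{1/4}|t|)$. By Cauchy--Schwarz, their integrals there
against $1+|t|$ are at most $e^{-ck}\int e^{-|x|^2}dx$. Hence $\E_{\bar\pi}t=\theta/2+o(\eps)$.

Apply \eqref{eq:conc} with $\psi=1$ and with $\psi=t-\E_{\bar\pi}t$, for which $\int|\psi|\,d\bar\pi=O(\sqrt d)$.
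It follows that $|\E_\pi t-\theta/2|=o(\eps)$ with probability $1-o(1)$. The protocol therefore determines
$\theta/2$ within $4\eps$.

A column $a_j$ with $|a_j^Tb|\ge2/\sqrt N$ has
\[
|\theta_j|/2\ge\beta^2/\sqrt{kN}\ge\eps\sqrt{C_2/k}.
\]
At most $16k/C_2$ such coordinates can receive the wrong sign. The index $j_*$ is uniform and independent of
the inputs and the run of the protocol. Reporting the sign of coordinate $j_*$ thus solves the problem in (F6)
with error at most $\eps_0/4+16/C_2+o(1)<\eps_0$. The cost is again $\Omega(N)$.
\end{proof}

\end{document}
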